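\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{hp}{Assumption}
\renewcommand{\thehp}{\Alph{hp}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Elementary Analysis of Encompassing Tests\\ for Nonparametric Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the uniform expansions and of the bootstrap
validity result of Lapenta and Lavergne for nonparametric encompassing
tests. Their bias corrected and locally robust processes, and the
bootstrap versions of both, are bilinear forms built from one smoother
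matrix. Given the regressors, second moments suffice to bound these
forms. We use no entropy bound, no empirical process maximal inequality,
and no derivative of an estimator. Our assumptions are weaker than the
original ones. We show that the original rate conditions are mutually
incompatible, whereas ours can be met without undersmoothing.
\end{abstract}

\noindent\textbf{Keywords:} Encompassing, Smoother Matrix, Twicing,
Trimming, Wild Bootstrap.

\section{Introduction}

A model encompasses a rival when it can account for the rival's findings
\citep{MR86}. \citet{LL}, henceforth LL, carried this principle over to
nonparametric regressions and proposed two kernel tests of it, one bias
corrected and one locally robust. Their main result, Proposition~4.2,
gives a uniform influence function expansion of the two underlying
processes. Their Proposition~5.1 gives the analogous expansion for a wild
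bootstrap, and deduces the level and consistency of the
tests.\footnote{Throughout, LL refers to arXiv:2203.06685 in the version
dated July 18, 2023. We have not compared its conditions with those of
the journal version.}

Our goal is to prove both results by elementary means. LL show that five
kernel estimators fall in a ball of smooth functions, a step deferred to
a supplement. They then bound the entropy of this ball and apply a
bracketing maximal inequality. They also need an eight-part lemma of
convergence rates, and repeated exchanges of estimated and population
trimming.

Our first contribution is a proof that dispenses with these steps. Let
$L$ be the trimmed kernel smoother matrix. Up to a negligible term, the
locally robust process is the normalized inner product of $(I-L)\bm Y$
with $(I-L)\bm\phi_s$, where $\bm\phi_s$ is the vector of instruments. The
bias corrected process is its inner product with $(I-L')\bm\phi_s$. We
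check once that both $L$ and its transpose nearly reproduce smooth
functions. Given the regressors, $L$ is a constant matrix, and the
remainder in either expansion consists of a product of two smoothing
errors, two linear forms, and one bilinear form in independent
observations. The bootstrap adds one factor $L$ and one linear form in
the weights. The deepest tool behind the expansions is Bernstein's
inequality.

Our second contribution concerns the assumptions. Three of the rate
conditions in LL cannot hold together, see Proposition~\ref{prop:empty}.
Our proofs make no use of this fact. We work under conditions that follow
term by term from theirs, and we show by example that they can be met by
bandwidths of the order that is optimal for estimation.

Our work is closest in method to the literature on partially linear
models. \citet{Sp88} studied kernel residuals through the smoother
matrix. The four-term decomposition we use is familiar for series
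projections, see \citet{DN94}, \citet{CJN18}, and \citet{NR18}. The
residual operator $(I-L)^2$ is that of twicing and boosting
\citep{Tu77,BY03}, and \citet{NHR04} tie twicing kernels to local
robustness. LL themselves use a matrix formula to compute the locally
robust statistic, and the change of variable they apply to the bias
correction is a population analog of our bound for $L'$. What we add is
the joint treatment of the four processes, for a nonsymmetric and
randomly trimmed smoother, uniformly in the index. Other known ways to
avoid entropy conditions rely on conditional independence
\citep{SP20,LSP22}, which encompassing does not imply, on stability
conditions that remain to be verified for each estimator \citep{CSA22},
or on cross-fitting \citep{Es26}, which changes the statistic. The
related test of \citet{La22} is analyzed through entropy.

Sections~\ref{sec:enc} and~\ref{sec:stat} recall the hypothesis and put
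the statistics in matrix form. Sections~\ref{sec:asy} and~\ref{sec:boot}
state the assumptions and results. Section~\ref{sec:conc} concludes, and
Section~\ref{sec:proofs} gathers the proofs.

\section{Encompassing for Nonparametric Regressions}\label{sec:enc}

Let $Y\in\Real$ be a response, and let $W\in\Real^p$ and $X\in\Real^d$ be
competing regressors. Write $m(W)=\E(Y|W)$ and $\eps=Y-m(W)$. The
regression on $W$ encompasses the one on $X$ if $\E(m(W)|X)=\E(Y|X)$,
that is, if
\[
H_0:\ \E(\eps|X)=0\quad\text{a.s.}
\]
The alternative $H_1$ is that $H_0$ fails. Following \citet{Bi82}, one
examines the covariances of $\eps$ with instruments
$\phi_s(X)=\varphi(s'X)$, $s\in\mathcal S$. We set
$\iota_s(W)=\E(\phi_s(X)|W)$.

\section{Test Statistics}\label{sec:stat}

\subsection{Smoother Matrix}

We observe $(Y_i,W_i,X_i)$, $i=1,\dots,n$. The sample mean is denoted by
$\Pn$, and boldface denotes the vector of sample values, so that
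$\bm m=(m(W_1),\dots,m(W_n))'$. For a kernel $K$, a bandwidth $h=h_n$, and
a threshold $\tau=\tau_n>0$, let
\[
\kappa_{ij}=\frac1{nh^p}K\Big(\frac{W_j-W_i}{h}\Big),\qquad
\widehat f_i=\sum_j\kappa_{ij},\qquad
\widehat t_i=\1(\widehat f_i\ge\tau).
\]
The kernel estimators of $m$ and $\iota_s$ at $W_i$ are
$\widehat m_i=\sum_j\kappa_{ij}Y_j/\widehat f_i$ and
$\widehat\iota_{s,i}=\sum_j\kappa_{ij}\phi_s(X_j)/\widehat f_i$, where a
ratio with a zero denominator is zero. Define the $n\times n$ matrices
\[
L=\big(\widehat t_i\kappa_{ij}/\widehat f_i\big)_{i,j},\qquad
R=I-L,\qquad T=\operatorname{diag}(\widehat t_i).
\]
They depend only on $W_1,\dots,W_n$, and $TL=L$. With
$\widehat\eps_i=Y_i-\widehat m_i$, the vector of trimmed residuals is
\begin{equation}\label{eq:e}
\bm e=T\widehat{\bm\eps}=R\bm Y-(I-T)\bm Y .
\end{equation}

\subsection{Bias Corrected and Locally Robust Processes}

The bias corrected residuals are
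$\widetilde\eps_i=Y_i-2\widehat m_i+\sum_j\kappa_{ij}\widehat t_j\widehat m_j/\widehat f_i$.
The processes of LL are
\[
U_n^{BC}(s)=\sqrt n\,\Pn(\widetilde\eps\,\phi_s\,\widehat t\,),\qquad
U_n^{LR}(s)=\sqrt n\,\Pn\big(\widehat\eps\,(\phi_s-\widehat\iota_s)\,\widehat t\,\big).
\]
We write $U_n$ for either of them. The test statistic is
$S_n=\int|U_n|^2d\mu$, where $\mu$ is a probability measure on
$\mathcal S$.

From the definitions,
$T\widetilde{\bm\eps}=(T-2L+L^2)\bm Y=R^2\bm Y-(I-T)\bm Y$, and
$\sqrt n\,U_n^{LR}(s)=(R\bm\phi_s)'\bm e$. Since $(I-T)R=I-T$, both
processes satisfy
\begin{equation}\label{eq:id}
\sqrt n\,U_n(s)=\bm\phi_s'A\bm Y-\bm\phi_s'(I-T)\bm Y,\qquad
A=Q'R,\qquad
Q=\begin{cases}R'&\text{for BC},\\ R&\text{for LR}.\end{cases}
\end{equation}

\section{Asymptotic Analysis}\label{sec:asy}

\begin{hp}\label{A}
(i) The observations are independent copies of the bounded vector
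$(Y,W,X)$. (ii) $\mathcal S\subset\Real^d$ is compact. (iii) The real or
complex valued function $\varphi$ is analytic on $\Real$, and
$\varphi^{(k)}(0)\ne0$ for all $k\geq1$.
\end{hp}

\begin{hp}\label{B}
For some integer $r\ge1$: (i) $W$ has a density $f$ whose partial
derivatives of orders $0$ to $r$ exist and are bounded on $\Real^p$.
(ii) The same holds for $m$ and $\iota_s$ on the support $\mathcal W$ of
$W$, with a bound that does not depend on $s\in\mathcal S$. (iii) $K$ is
bounded and even, has bounded support, and satisfies $\int K=1$ and
$\int z^lK(z)\,dz=0$ for multi-indices with $0<|l|<r$.
\end{hp}

After rescaling $K$ and $h$ by a constant, which leaves the statistics
unchanged, we may suppose that $K$ vanishes outside the open unit ball.
Put $f_\tau=\max(f,\tau)$ and
\[
v_n=\frac{\log n}{nh^p},\qquad
b_n(w)=\frac{h^r}{f_\tau(w)}\max_{|l|\le r}\sup_{\|v-w\|<2h}|\partial^lf(v)|,\qquad
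p_n=\Pr\big(f(W)\le3\tau/2\big).
\]
These quantities measure variance, bias, and trimming, respectively.

\begin{hp}\label{C}
$h\to0$, $\tau\to0$, and
\begin{enumerate}[label=(\roman*),nosep]
\item $\sup_{\|v-w\|<h}|f(v)-f(w)|/f_\tau(w)\to0$,
\item $v_n=o(\tau)$,
\item $v_n+\E b_n(W)^2+p_n=o(n^{-1/2})$.
\end{enumerate}
\end{hp}

Assumptions~\ref{A} and~\ref{B} are contained in the first two
assumptions of LL. With $d_n=\sqrt{v_n}+h^r$ and $\tau\to0$, their other
two assumptions include
\begin{equation}\label{eq:LL}
h=o(\tau),\qquad d_n\tau^{-3}=o(n^{-1/4}),\qquad p_n=o(n^{-1/2}).
\end{equation}
These give Assumption~\ref{C} directly. Indeed, the supremum in (i) is
$O(h/\tau)$ because $f$ is Lipschitz, while
$v_n\le d_n^2=o(\tau^6n^{-1/2})$ and
$\sup b_n=O(d_n/\tau)=o(n^{-1/4})$. We do not need their further rate
conditions, the convexity of the level sets of $f$, or a differentiable
kernel. Some weakening of \eqref{eq:LL} is in fact necessary.

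\begin{prop}\label{prop:empty}
Under Assumptions~\ref{A}(i) and~\ref{B}(i), no sequences $h$ and
$\tau\to0$ satisfy \eqref{eq:LL}.
\end{prop}
\begin{proof}
Take a cube on which $f>c>0$, and let $\tau<c$. Along each line that meets
the cube and is parallel to the first axis, the Lipschitz function $f$
falls from above $c$ to zero. It therefore lies in $[\tau/2,\tau]$ on an
interval whose length is at least a fixed multiple of $\tau$. Integrating
over these lines gives $p_n\ge c'\tau^2$ with $c'>0$. Then \eqref{eq:LL}
forces $\tau=o(n^{-1/4})$ and $d_n=o(n^{-1})$. But $h\to0$, so
$d_n\ge n^{-1/2}$ for large $n$.
\end{proof}

By contrast, Assumption~\ref{C} can hold over the whole range
$d_n=o(n^{-1/4})$ that LL aim for.

\paragraph{Example.}
Let $f$ be proportional to $x^{2r}$, where $x(w)=\max(1-\|w\|^2,0)$. Take
$\tau=n^{-1/2}$ and any $h$ with $d_n=o(n^{-1/4})$. Then $v_n=o(\tau)$ and
$h=o(\tau^{1/(2r)})$. With $y=\max(x,\tau^{1/(2r)})$ we have
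$f_\tau\asymp y^{2r}$, and $|\partial^lf(v)|\le Cy(w)^{2r-|l|}$ for
$\|v-w\|<2h$ and $|l|\le r$. So the ratio in (i) is at most $Ch/y=o(1)$,
and $b_n^2f\le Ch^{2r}=o(n^{-1/2})$. Finally,
$p_n\le(3\tau/2)\operatorname{Leb}\{0<f\le3\tau/2\}=o(\tau)$.
Assumption~\ref{C} thus holds. When $2r>p$, this covers the optimal order
$h\asymp n^{-1/(2r+p)}$.

\medskip
We can now state the main result. It does not require $H_0$.

\begin{prop}\label{prop:main}
Under Assumptions~\ref{A}--\ref{C}, for $U_n=U_n^{BC}$ and for
$U_n=U_n^{LR}$,
\[
\sup_{s\in\mathcal S}\big|U_n(s)-\sqrt n\,\Pn\big(\eps(\phi_s-\iota_s)\big)\big|=o_P(1).
\]
\end{prop}

\section{Bootstrap Tests}\label{sec:boot}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and independent of the sample, with
$\E\xi=0$ and $\E\xi^2=1$. No third moment is needed. LL generate
$Y_i^*=\widehat m_i+\xi_i\widehat\eps_i$ and recompute both the regression
and the bias correction, with $Y_i^*$ multiplied by $\widehat t_i$
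whenever it is smoothed. Their bootstrap process $U_n^*$ is thus $U_n$
with $\bm Y$ replaced by
$T\bm Y^*=L\bm Y+\operatorname{diag}(\xi_i)\bm e$. By \eqref{eq:id},
\begin{equation}\label{eq:idb}
\sqrt n\,U_n^*(s)=\bm\phi_s'AL\bm Y+\sum_i\xi_i(A'\bm\phi_s)_i\,e_i .
\end{equation}
For $\alpha\in(0,1)$, let $q_n$ be the $1-\alpha$ quantile of
$S_n^*=\int|U_n^*|^2d\mu$ given the sample.

\begin{prop}\label{prop:boot}
Under Assumptions~\ref{A}--\ref{C}, the following hold for both BC and LR.
\begin{enumerate}[label=(\alph*)]
\item Under the joint law of the sample and the weights,
\[
\sup_{s\in\mathcal S}\big|U_n^*(s)-\sqrt n\,\Pn\big(\xi\eps(\phi_s-\iota_s)\big)\big|=o_P(1).
\]
\item Under $H_0$, if $\int\E|\eps(\phi_s-\iota_s)|^2d\mu(s)>0$, then
$\Pr(S_n>q_n)\to\alpha$.
\item Under $H_1$, if the support of $\mu$ has positive Lebesgue measure,
then $\Pr(S_n>q_n)\to1$.
\end{enumerate}
\end{prop}

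The provisos in (b) and (c) are tacit in LL. Their proof uses the first
when it asserts that the limit law is continuous, and the second when it
passes from almost all $s$ to a positive $\mu$-integral. Neither can be
omitted: the tests never reject if $Y\equiv0$, and the locally robust
test never rejects if $\mu$ is the point mass at zero.

\section{Concluding Remarks}\label{sec:conc}

The two bias reductions differ only by a transposition of the smoother
matrix, and so they share one proof. Beyond the identities \eqref{eq:id}
and \eqref{eq:idb}, the kernel enters only through the three bounds of
Lemma~\ref{lem:L}. The same argument therefore applies to any linear
smoother that is determined by $W_1,\dots,W_n$ and obeys these bounds. It
does not cover a bandwidth chosen from the responses, a case that the
theory in LL also leaves aside.

\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$
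for the Frobenius norm, and $D(N)=\sum_i|N_{ii}|$. Expectation given
$W_1,\dots,W_n$ is denoted by $\E_W$, and is computed from a fixed regular
conditional law.\footnote{The choice of versions is harmless. For the
smooth versions in Assumption~\ref{B}, continuity in $w$ extends the a.e.\
bound $|\iota_s-\iota_t|\le C\|s-t\|$ to all of $\{f>0\}$. These versions
and those given by the regular conditional law are thus both continuous
in $s$, so they a.s.\ agree at $W$ for all $s\in\mathcal S$ at once.}
Inequalities are meant for large $n$. The constant $C$ may change at each
occurrence, and is nonrandom and free of $n$, $s$, and observation
indices. The expansions use only the smoothness of $\varphi$. In proving
them and the lemmas we take $\varphi$ real, since its real and imaginary
parts can be treated separately.

\subsection{Proof of Proposition~\ref{prop:main}}

We work on the event $\mathcal E_n$ of Lemma~\ref{lem:L}, with its
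sequence $\eta_n=o(\sqrt n)$. We first record bounds for $A=Q'R$ and, for
later use, for $AL=Q'LR$. By parts (i) and (iii) of the lemma and
Cauchy--Schwarz, for $B\in\{A,AL\}$, any vector $\bm g$, and all
$s\in\mathcal S$,
\begin{equation}\label{eq:b1}
\|B'\bm g\|\le C\|Q\bm g\|,\qquad
\|B\bm m\|^2\le C\eta_n,\qquad
|\bm\iota_s'B\bm m|\le C\|Q\bm\iota_s\|\,\|R\bm m\|\le C\eta_n .
\end{equation}
The matrices $A-I$ and $AL$ are signed sums of at most four products,
each with one to three factors $L$ or $L'$. Since
$\|N_1N_2\|_F\le\|N_1\|\|N_2\|_F$ and $D(N_1N_2)\le\|N_1\|_F\|N_2\|_F$,
parts (i) and (ii) give
\begin{equation}\label{eq:b2}
\|N\|_F^2+D(N)\le C\eta_n\qquad\text{for }N\in\{A-I,\ AL\}.
\end{equation}

For a bounded function $\psi$ of $X$, let $\bm g=\E_W\bm\psi$ and
$\bm u=\bm\psi-\bm g$, and define the linear functional
\[
\rho(\psi)=\bm g'A\bm\eps+\bm u'A\bm m+\bm u'(A-I)\bm\eps .
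\]
Substituting $\bm Y=\bm m+\bm\eps$ in \eqref{eq:id} yields
\[
\sqrt n\,U_n(s)-(\bm\phi_s-\bm\iota_s)'\bm\eps
=\rho(\phi_s)+\bm\iota_s'A\bm m-\bm\phi_s'(I-T)\bm Y .
\]
The last two terms are bounded by $C\eta_n$ for all $s$, by \eqref{eq:b1}
and Lemma~\ref{lem:L}(ii). Given $W_1,\dots,W_n$, the pairs
$(u_i,\eps_i)$ are independent, centered, and bounded. So
Lemma~\ref{lem:mom}, \eqref{eq:b1}, and \eqref{eq:b2} imply
\begin{equation}\label{eq:key}
\E_W|\rho(\psi)|\le C(\|Q\bm g\|+\eta_n)\qquad\text{whenever }|\psi|\le1 .
\end{equation}

Let $\Gamma_n(s)=n^{-1/2}\rho(\phi_s)\1_{\mathcal E_n}$ for $s$ in a cube
containing $\mathcal S$. For $s\in\mathcal S$ we have
$\|Q\bm\iota_s\|^2\le\eta_n$, so \eqref{eq:key} gives
$\E|\Gamma_n(s)|\to0$. By linearity,
$\partial^l\Gamma_n(s)=n^{-1/2}\rho(\partial_s^l\phi_s)\1_{\mathcal E_n}$,
and $\partial_s^l\phi_s(X)$ is bounded uniformly over the cube. As
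$\|Q\bm g\|\le C\sqrt n$ whenever $|\psi|\le1$, \eqref{eq:key} also gives
$\E|\partial^l\Gamma_n(s)|\le C$ for $|l|\le d+1$. Lemma~\ref{lem:unif}
now shows that $\sup_{\mathcal S}|\Gamma_n|=o_P(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:boot}}

(a) We keep the same notation and work on $\mathcal E_n$. From
\eqref{eq:idb},
\[
\sqrt n\,U_n^*(s)-\sum_i\xi_i\eps_i(\bm\phi_s-\bm\iota_s)_i
=\rho^*(\phi_s)+\bm\iota_s'AL\bm m,
\]
where the last term is bounded by $C\eta_n$, and
\[
\rho^*(\psi)=\bm g'AL\bm\eps+\bm u'AL\bm m+\bm u'AL\bm\eps
+\sum_i\xi_i\big\{(A'\bm\psi-\bm u)_i\,e_i+u_i(e_i-\eps_i)\big\}.
\]
Let $|\psi|\le1$. The first three terms obey the bound \eqref{eq:key},
again by Lemma~\ref{lem:mom}, \eqref{eq:b1}, and \eqref{eq:b2}. The $e_i$
are bounded by Lemma~\ref{lem:L}(i). Hence the second moment of the sum,
given the sample, is at most
$C\|A'\bm\psi-\bm u\|^2+C\|\bm e-\bm\eps\|^2$. Now
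\[
A'\bm\psi-\bm u=A'\bm g+(A-I)'\bm u,\qquad
\bm e-\bm\eps=R\bm m-L\bm\eps-(I-T)\bm Y .
\]
By the same bounds and Lemma~\ref{lem:L}, this second moment has
$\E_W$-mean at most $C(\|Q\bm g\|^2+\eta_n)$. So $\rho^*$ satisfies
\eqref{eq:key}, and the last paragraph of the previous proof applies to
it unchanged.

\medskip
(b) View $L^2(\mu)$ as a real Hilbert space with norm $\|\cdot\|_\mu$. The
functions $\zeta_i:s\mapsto\eps_i(\phi_s(X_i)-\iota_s(W_i))$ are bounded
i.i.d.\ elements of it, with mean $\gamma(s)=\E\eps\varphi(s'X)$. The
expansions give
\begin{equation}\label{eq:norm}
\sqrt{S_n}=\Big\|n^{-1/2}\sum_i\zeta_i\Big\|_\mu+o_P(1),\qquad
\sqrt{S_n^*}=\Big\|n^{-1/2}\sum_i\xi_i\zeta_i\Big\|_\mu+o_P(1).
\end{equation}
Under $H_0$, $\gamma=0$. Take coordinates in an orthonormal eigenbasis of
the covariance operator of $\zeta_1$. Its eigenvalues satisfy
$0<\sum_k\lambda_k=\E\|\zeta_1\|_\mu^2<\infty$. The first $k$ coordinates
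of the first normalized sum converge in law to
$N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_k))$, and the remaining
ones have mean squared norm $\sum_{j>k}\lambda_j$. Given almost any
sequence of observations, the same two statements hold in the limit for
the second sum. This follows from the strong law and Lindeberg's theorem,
whose condition holds since the $\zeta_i$ are bounded and the $\xi_i$ are
i.i.d.\ with finite variance. Letting $k\to\infty$, both squared norms
converge in law, the second conditionally, to $\sum_k\lambda_kZ_k^2$ with
independent standard normal $Z_k$. The distribution function $\Phi$ of
this limit is continuous, because some $\lambda_k$ is positive.

By Markov's inequality, the second remainder in \eqref{eq:norm} is also
conditionally negligible, in probability. As $\Phi$ is continuous, the
conditional distribution function of $S_n^*$ converges to $\Phi$
uniformly, in probability. Thus $\Phi(q_n)\to1-\alpha$ in probability,
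while $\Phi(S_n)$ is asymptotically uniform on $[0,1]$. The claim follows
from
$\{\Phi(S_n)>\Phi(q_n)\}\subset\{S_n>q_n\}\subset\{\Phi(S_n)\ge\Phi(q_n)\}$.

\medskip
(c) The relations \eqref{eq:norm} still hold, and the second norm has mean
square $\E\|\zeta_1\|_\mu^2$. Since
$\Pr(q_n>x)\le\Pr(S_n^*>x)/\alpha$, we get $q_n=O_P(1)$. By the law of
large numbers, $S_n/n\to\|\gamma\|_\mu^2$ in probability. It remains to
see that this limit is positive, for which we recall the argument of
\citet{Bi90} and \citet{SW98}. As $X$ is bounded, $\gamma$ is analytic on
$\Real^d$. If $\|\gamma\|_\mu=0$, then $\gamma$ vanishes on the support of
$\mu$, which has positive Lebesgue measure, and hence everywhere. From
$\partial^l\gamma(0)=\varphi^{(|l|)}(0)\E\eps X^l$ and $\E\eps=0$, we find
that $\eps$ is orthogonal to all polynomials in $X$. These are dense in
$L^2(X)$, so $H_0$ holds, a contradiction. \qed

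\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:L}
Under Assumptions~\ref{A}--\ref{C}, there are numbers
$1\le\eta_n=o(\sqrt n)$ and events $\mathcal E_n$, determined by
$W_1,\dots,W_n$ and with $\Pr(\mathcal E_n)\to1$, on which
\begin{enumerate}[label=(\roman*),nosep]
\item $\sum_j(|L_{ij}|+|L_{ji}|)\le C$ for all $i$, and hence
$\|L\|\le C$,
\item $\|L\|_F^2+D(L)+\tr(I-T)\le\eta_n$,
\item $\|R\bm g\|^2+\|R'\bm g\|^2\le\eta_n$ for $g=m$ and for every
$g=\iota_s$, $s\in\mathcal S$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F_i=f_\tau(W_i)$, and let $B_i$ be the open ball of radius $h$
around $W_i$. By Assumption~\ref{C}(i), uniformly in $i$ and $v\in B_i$,
\begin{equation}\label{eq:loc}
f(v)=f(W_i)+o(F_i),\qquad f_\tau(v)=F_i(1+o(1)).
\end{equation}
Define $\delta_i\ge0$ by
\[
\delta_i^2=v_n/F_i+b_n(W_i)^2+\1\big(f(W_i)\le3\tau/2\big).
\]
Since $\E F_i^{-1}\le\operatorname{Leb}(\mathcal W)$,
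Assumption~\ref{C}(iii) gives $\E\sum_i\delta_i^2=o(\sqrt n)$. By Markov's
inequality, it is enough to prove (ii) and (iii) with
$C(1+\sum_i\delta_i^2)$ in place of $\eta_n$. Moreover,
$\|\bm\iota_s-\bm\iota_t\|\le C\sqrt n\|s-t\|$. Once (i) is known, we may
therefore restrict $s$ to a $1/n$-net $\mathcal S_n\subset\mathcal S$ with
$O(n^d)$ points.

\medskip\noindent\emph{Kernel sums.}
Bernstein's inequality states that a sum of independent centered
variables, bounded by $b$ and with total variance at most $\sigma^2$,
exceeds $\sigma\sqrt{2x}+bx$ in absolute value with probability at most
$2e^{-x}$ \citep[Theorem~2.10]{BLM13}. Let $|G(w,v)|\le C$ for
$\|v-w\|<h$. Given $W_i$, the terms $\kappa_{ij}G(W_i,W_j)$, $j\ne i$, are
independent and bounded by $C/(nh^p)$. Their total variance is at most
$CF_i/(nh^p)$ by \eqref{eq:loc}. Replacing the term $j=i$ by the common
mean of the others costs at most $C/(nh^p)$. Take $x=(d+2)\log n$, and
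note that $v_n\le F_i$. With probability at least $1-2n^{-d-2}$,
\begin{equation}\label{eq:bern}
\Big|\sum_j\kappa_{ij}G(W_i,W_j)-\int K(z)\,G(W_i,W_i+hz)f(W_i+hz)\,dz\Big|
\le C\sqrt{v_nF_i}.
\end{equation}
By a union bound, with probability tending to one this holds for all $i$
and all $G(w,v)$ among
\[
\operatorname{sign}K\Big(\frac{v-w}h\Big),\qquad 1,\qquad g(v),\qquad
g(v)\frac{f_\tau(w)}{f_\tau(v)},
\]
where $g$ is $m$ or $\iota_s$, $s\in\mathcal S_n$, extended by zero outside
$\mathcal W$. The rest of the proof takes place on this event.

\medskip\noindent
(i) The first two choices of $G$, with \eqref{eq:loc} and $v_n=o(\tau)$,
give
\begin{equation}\label{eq:fhat}
\sum_j|\kappa_{ij}|\le CF_i,\qquad \widehat f_i=f(W_i)+o(F_i).
\end{equation}
Thus $\max(\widehat f_i,\tau)\ge F_i/2$. Using \eqref{eq:loc} and the
symmetry of $K$, we get
$|L_{ij}|\le2|\kappa_{ij}|/F_i\le3|\kappa_{ji}|/F_j$. Sum the first bound
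over $j$ and the second over $i$. The bound on $\|L\|$ follows, since
$\|L\|^2$ is at most the product of the largest absolute row and column
sums.

\medskip\noindent
(ii) Call $i$ \emph{interior} if $f(W_i)>3\tau/2$. In that case
\eqref{eq:loc} and \eqref{eq:fhat} show that $f=f_\tau$ on $B_i$, so
$B_i\subset\mathcal W$, and that $\widehat t_j=1$ whenever $W_j\in B_i$.
If $i$ is not interior, then $\delta_i\ge1$. Hence
$1-\widehat t_i\le\delta_i^2$ for all $i$. Also
$|L_{ij}|\le Cv_n/F_i\le C\delta_i^2$, so that
$\sum_jL_{ij}^2+|L_{ii}|\le C\delta_i^2$ by (i). Sum over $i$.

\medskip\noindent
(iii) We show that $|(R\bm g)_i|+|(R'\bm g)_i|\le C\delta_i$. If $i$ is
not interior, this follows from (i). Let $i$ be interior and
$W_j\in B_i$. Apply \eqref{eq:bern} at $j$ with $G=1$, and expand $f$ to
order $r$ by Taylor's formula. As $K$ has order $r$, we obtain
$\widehat f_j/F_j=1+O(\delta_i)$. Therefore
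\[
\kappa_{ij}/F_i=L_{ij}(1+O(\delta_i)),\qquad
\kappa_{ij}/F_j=L_{ji}(1+O(\delta_i)).
\]
By (i), and then by \eqref{eq:bern} with the last two choices of $G$,
\begin{align*}
(L\bm g)_i&=\sum_j\frac{\kappa_{ij}g(W_j)}{F_i}+O(\delta_i)
=\frac1{f(W_i)}\int K(z)(gf)(W_i+hz)\,dz+O(\delta_i),\\
(L'\bm g)_i&=\sum_j\frac{\kappa_{ij}g(W_j)}{F_j}+O(\delta_i)
=\int K(z)g(W_i+hz)\,dz+O(\delta_i).
\end{align*}
By Taylor's formula on $B_i$, and Leibniz's rule for $gf$, the leading
terms on the right are $g(W_i)+O(b_n(W_i))$ and $g(W_i)+O(h^r)$. Since
$h^r\le b_n(W_i)\le\delta_i$ for interior $i$, the claim follows.
\end{proof}

\begin{lem}\label{lem:mom}
Let $(x_i,y_i)$, $i\le n$, be independent pairs of centered variables
bounded by one. For any nonrandom vector $\bm a$ and square matrix $N$,
\[
\E|\bm a'\bm y|\le\|\bm a\|,\qquad
\E\|N\bm y\|^2\le\|N\|_F^2,\qquad
\E|\bm x'N\bm y|\le D(N)+\sqrt2\,\|N\|_F .
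\]
\end{lem}
\begin{proof}
The first two bounds hold because the $y_i$ are uncorrelated. The
diagonal part of $\bm x'N\bm y$ is bounded by $D(N)$. For $i\ne j$ and
$k\ne l$, $\E x_iy_jx_ky_l=0$ unless $\{i,j\}=\{k,l\}$. The off-diagonal
part thus has second moment at most
$\sum_{i\ne j}(N_{ij}^2+|N_{ij}N_{ji}|)\le2\|N\|_F^2$.
\end{proof}

The last lemma combines the simplest Sobolev inequality with the usual
Lipschitz criterion for uniform convergence, see \citet{Ne91}.

\begin{lem}\label{lem:unif}
Let $\Gamma_n$ be smooth random functions on a compact cube
$\mathcal C\supset\mathcal S$ in $\Real^d$. Suppose that
$\E|\partial^l\Gamma_n(s)|\le C$ for $s\in\mathcal C$ and $|l|\le d+1$, and
that $\Gamma_n(s)=o_P(1)$ for each $s\in\mathcal S$. Then
$\sup_{\mathcal S}|\Gamma_n|=o_P(1)$.
\end{lem}
\begin{proof}
On an interval $J$, a smooth function $g$ satisfies
$\sup_J|g|\le|J|^{-1}\int_J|g|+\int_J|g'|$. Applying this in each
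coordinate in turn gives
\[
\Lambda_n:=\sup_{\mathcal C}\|\nabla\Gamma_n\|
\le C\sum_{|l|\le d+1}\int_{\mathcal C}|\partial^l\Gamma_n| ,
\]
so $\E\Lambda_n\le C$. Using a finite $\epsilon$-net in $\mathcal S$, we
get $\sup_{\mathcal S}|\Gamma_n|\le o_P(1)+\epsilon\Lambda_n$, and
$\epsilon>0$ is arbitrary.
\end{proof}

\end{document}
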